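# The Exact Worst-case Error of Weighted Trace-norm Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how well the completion of minimum weighted trace-norm predicts a bounded $n\times n$ matrix of rank $r$ from $s$ exact entries drawn from an arbitrary distribution. Put $x=rn/s$ and cap the loss at one. In absolute loss the worst-case error has order $x^{1/2}$, with or without the smoothing of Foygel, Salakhutdinov, Shamir and Srebro, whose guarantee without smoothing is $x^{1/3}$. In squared loss it has order $x^{1/2}$ without smoothing and $x^{2/3}$ with it. No weights chosen from the sampling distribution improve on $x^{2/3}$. The conjectured rate $x$ is therefore false, already at rank four, with uniform marginals and no noise. We also show that smoothing can increase the error by a polynomial factor.

## 1 Introduction

When the entries of a matrix are sampled non-uniformly, it is standard to weight the trace-norm by the row and column marginals [2]. Foygel, Salakhutdinov, Shamir and Srebro [1] analyzed this method under arbitrary sampling. Up to logarithms, they proved an excess error of $x^{1/3}$ for bounded Lipschitz losses, where $x=rn/s$, and improved it to $x^{1/2}$ by smoothing the marginals. In a footnote to their reconstruction experiments, they conjectured that the square root can be removed for the squared loss.

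Their lower bound for bounded losses uses a target of high rank and a badly chosen empirical risk minimizer. Their noiseless experiments use a low-rank target and the completion of minimum norm. For that setting, their results do not say whether smoothing is needed, or what the true rates are.

The sharper results we know of all restrict the sampling. Fast rates hold for product distributions [3] and when every entry has probability of order at least $1/n^2$ [4]. Exact recovery holds when the sampling probabilities dominate suitable leverage scores [5]. Foygel and Srebro [6] obtained the rate $x$, up to logarithms, for the max-norm, but only $x^{1/2}$ for the trace-norm. To our knowledge, the exponents of [1] have remained the best for the weighted trace-norm under arbitrary sampling.

In this paper we find the worst-case frequency of errors of each size, at each level of smoothing. The upper bound rests on a property of the minimizer: although the norm penalizes second moments of the factors, their fourth moments are also controlled. For the lower bound, we force every minimizer to obey linear relations that the target violates. This construction works against arbitrary weights, so the smoothing of [1] is optimal even though it misses the conjectured rate.

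The upper bound uses Grothendieck's inequality as in [7], and Maurey's sampling argument as in [8]. The idea that a small block can be memorized cheaply goes back to [2] and Example 1 of [1].

**Setup and Notation.** The target $Y\in[-1,1]^{n\times n}$ has rank at most $r$. We observe it at $s$ positions drawn i.i.d. from $p$, with empirical distribution $\hat p$. For nonnegative row and column weights $w=(w^r,w^c)$, the factorization formula for the trace-norm [7] gives

$$\|X\|_w=\big\|\mathrm{diag}(w^r)^{1/2}X\,\mathrm{diag}(w^c)^{1/2}\big\|_{\rm tr}=\min_{X_{ij}=\langle u_i,v_j\rangle}\frac12\Big(\sum_i w^r_i|u_i|^2+\sum_j w^c_j|v_j|^2\Big).\tag{1}$$

Rows and columns of weight zero are omitted from the factorization. A *minimum-norm completion* $\hat X$ minimizes $\|X\|_w$ among the matrices that agree with $Y$ on the sample.

The *$\zeta$-smoothed weights* are $(1-\zeta)$ times the marginals, plus $\zeta/n$. The marginals may be those of $p$ or of $\hat p$. The standard weighting is $\zeta=0$, and the smoothed guarantees of [1] use $\zeta=1/2$.

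We measure error by $\mathrm{err}_\varepsilon(X)=p\{(i,j):|X_{ij}-Y_{ij}|\ge\varepsilon\}$ and by the capped losses

$$\mathcal L_k(X)=\mathbf E_{ij\sim p}\min\{1,|X_{ij}-Y_{ij}|^k\}=\int_0^1k\varepsilon^{k-1}\,\mathrm{err}_\varepsilon(X)\,d\varepsilon,\qquad k=1,2.$$

Throughout, $x=rn/s\le1$, $\varepsilon\in(0,1]$ and $y=x/\varepsilon^2$. The rate will be

$$\rho(y,\zeta)=\min\{1,\ y^{1/2},\ y^{2/3}\zeta^{-1/3}\},$$

where the last term is infinite if $\zeta=0$.

## 2 Learning with the Minimum-norm Completion

Since $\|Y\|_w\le\sqrt r$ for probability weights, $\hat X$ lies in the ball studied in [1]. We first show that it lies in a much smaller set.

### 2.1 A fourth-moment bound

**Lemma 1.** *Let $w^r,w^c$ be probability vectors, and let $(u_i),(v_j)$ attain (1) for a minimum-norm completion. Then*

$$\sum_iw^r_i|u_i|^4\le r,\qquad \sum_jw^c_j|v_j|^4\le r.$$

*Proof.* For $f\in\mathbb R^n$ and $t>0$, the matrix with entries $(1-tf_i)\hat X_{ij}+tf_iY_{ij}$ also agrees with $Y$ on the sample. By (1) and the triangle inequality, its norm is at most

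$$\|\hat X\|_w-t\sum_iw_i^rf_i|u_i|^2+t\,\|\mathrm{diag}(f)Y\|_w+O(t^2).$$

This cannot be less than $\|\hat X\|_w$. Letting $t\to0$,

$$\sum_iw^r_if_i|u_i|^2\le\|\mathrm{diag}(f)Y\|_w\le\Big(r\sum_iw_i^rf_i^2\Big)^{1/2},$$

because the trace-norm of a rank-$r$ matrix is at most $\sqrt r$ times its Frobenius norm. Take $f_i=|u_i|^2$. The argument for columns is the same. ∎

### 2.2 Guarantee for arbitrary distributions

**Theorem 1.** *Fix any $p$, any $Y$ as above, and $\zeta\in[0,1]$. Let $w^r,w^c$ be probability vectors that are entrywise at least half the marginals of $p$, or at least half those of $\hat p$. Suppose their nonzero entries are at least $\zeta/n$. Then, in expectation over the sample and for the worst minimum-norm completion,*

$$\mathrm{err}_\varepsilon(\hat X)=O(\rho(y,\zeta)),\qquad\mathcal L_2(\hat X)=O(\rho(x,\zeta)),\qquad\mathcal L_1(\hat X)=O(\sqrt x).$$

The constants are absolute. The theorem covers true and empirical $\zeta$-smoothed weights for every $\zeta\in[0,1/2]$. In particular, the standard weighting attains the square-root rate for every bounded Lipschitz loss that vanishes on correct predictions.

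The proof, in Appendix A, groups rows and columns by the length of their factors and applies a max-norm bound to each resulting block. Lemma 1 limits the probability of the rows with long factors. Smoothing also limits their number, which accounts for the exponent $2/3$.

## 3 Problems with Every Weighting

In this section we fix $\delta\in(0,1)$, put $q=\lfloor2/\delta\rfloor+1$, and assume

$$r\ge q+1,\qquad C_0\,rn\log^3n\le s\le n^{2-\delta}/r,\tag{2}$$

with $C_0$ sufficiently large. Constants may depend on $\delta$, and $o(1)$ refers to $n\to\infty$. The choice $\delta=3/4$ allows rank four.

### 3.1 Forcing false linear relations

Let $h$ be the largest power of two with $qh+1\le r$, so that $h=\Theta(r)$. Let $H$ be an $h\times h$ Hadamard matrix, let $Q=\mathrm{Id}_q-\mathbf 1\mathbf 1^T/q$, and let $g$ be a multiple of $h$. We build $Y$ from two kinds of blocks, all on disjoint rows and columns.

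- A *row gadget* has $qh$ rows $I$ and $qh$ columns $I'$, and carries $Q\otimes H$. Its rows form $h$ *tuples* of size $q$, and the rows of each tuple sum to zero.
- A *column gadget* has $g$ rows $J'$ and $h$ columns $J$, and carries $g/h$ stacked copies of $H$.

Let $A,A',B,B'$ be the unions of the sets $I,I',J,J'$ respectively. Tile $A\times A'$ with the first pattern and $B'\times B$ with the second. Set $Y=\varepsilon$ on $A\times B$, and $Y=0$ elsewhere. Then $Y$ has entries in $[-1,1]$ and rank at most $(q-1)h+h+1\le r$.

Call a sample *$a$-good* if:

1. Every gadget entry is observed.
2. Every other observed entry lies in $A\times B$, or in a row or column that belongs to no gadget.
3. For each row gadget $I$ and each $j\in B$, fewer than $q$ entries of $I\times\{j\}$ are observed.
4. Each row of $A$ has at most $a$ observed entries in $B$.

**Lemma 2.** *Suppose the gadget weights are positive, and that all gadgets satisfy*

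$$\min_{I'}w^c\ge\kappa\max_Iw^r,\qquad\min_{J'}w^r\ge\kappa'\max_Jw^c.$$

*If the sample is $a$-good and $2q^2a\varepsilon^2\le\sqrt{\kappa\kappa'gh}$, then every minimum-norm completion errs by at least $\varepsilon$ on at least a $1/q$ fraction of $A\times B$.*

*Proof.* The gadgets are disjoint and fully observed. By (1), every completion therefore has norm at least $\sum_G\|G\|_w$, where $G$ ranges over the gadgets.

Suppose that this bound is attained. Then an optimal factorization of any minimizer is optimal on each gadget. In a row gadget, each $u_i$ must lie in the span of $\{v_j:j\in I'\}$, since projecting onto this span would otherwise lower the cost. The sum of the $u_i$ over a tuple is orthogonal to that span, so it is zero. Hence $\hat X$ sums to zero over every tuple in every column of $B$. One of these $q$ entries is at most zero, whereas its target is $\varepsilon$.

It remains to attain the bound.

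*Gram matrices.* Let a gadget $G$ have diagonal weight matrices $D_r,D_c$, and take the singular value decomposition $D_r^{1/2}GD_c^{1/2}=O_1\Sigma O_2^T$. The factors $D_r^{-1/2}O_1\Sigma^{1/2}$ and $D_c^{-1/2}O_2\Sigma^{1/2}$ are optimal. The Gram matrix $P$ of the row factors satisfies $PD_rP=GD_cG^T$.

For a row gadget, $GG^T=h\Pi$, where $\Pi=Q\otimes\mathrm{Id}_h$ is a projection. Thus $P^2\succeq\kappa h\Pi$. Since the matrix square root is monotone, $P\succeq\sqrt{\kappa h}\,\Pi$. In the same way, the column factors of a column gadget have Gram matrix at least $\sqrt{\kappa'g}\,\mathrm{Id}$.

*Filling in $A\times B$.* Define $E$ to equal $\varepsilon$ on the observed entries of $A\times B$. Where a tuple has $t\ge1$ observed entries in a column, put $-t\varepsilon$ on one of its unobserved entries. Such an entry exists by condition 3. Set the remaining entries to zero.

The submatrix $E_I$ on the rows of a gadget satisfies $\Pi E_I=E_I$. Its absolute row sums are at most $qa\varepsilon$, and its absolute column sums are at most $2q\varepsilon$. Hence $E_IE_I^T\preceq2q^2a\varepsilon^2\,\Pi$.

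*Assembling the factors.* Place the optimal factors of the column gadgets in mutually orthogonal subspaces. Let $V$ have rows $v_j$, $j\in B$, so that $VV^T\succeq\sqrt{\kappa'g}\,\mathrm{Id}$. For each row gadget put $U=E_I(VV^T)^{-1}V$. Then $UV^T=E_I$, and

$$UU^T\preceq\frac{2q^2a\varepsilon^2}{\sqrt{\kappa'g}}\,\Pi\preceq P.$$

Append $(P-UU^T)^{1/2}$ to $U$ in new coordinates. The resulting rows have Gram matrix $P$, so they are an isometric image of the optimal row factors. Move the factors of $I'$ by the same isometry, and give the zero vector to all rows and columns outside the gadgets. The product agrees with $Y$ on the sample, by condition 2, and its cost is $\sum_G\|G\|_w$. ∎

Put $\mu=h/g$. In the examples below, condition 2 holds on the whole support of $p$, and

$$|A|=\Theta(n),\quad|B|=\Theta(\mu n),\quad p_{ij}=\Theta(n^{-2})\text{ on }A\times B,\quad p_{ij}=\Omega\Big(\frac{\mu}{rn}\Big)\text{ on gadgets}.\tag{3}$$

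We will also have $\mu=\Omega(x^{2/3})$, so $qh$ and $g$ are $O(s/n)=o(n)$. Appendix B shows that, with probability $1-o(1)$, the sample is then $a$-good with $a=O(\mu s/n)$. On the same event, the empirical marginals of gadget rows and columns are within a factor of two of the true ones.

Now $a\varepsilon^2=O(\mu r/y)$ and $\sqrt{gh}=\Theta(r/\sqrt\mu)$. So there is a constant $c_0>0$ such that, on this event, Lemma 2 gives

$$\mu^3\le c_0\,\kappa\kappa'y^2\quad\Longrightarrow\quad\mathrm{err}_\varepsilon(\hat X)=\Omega(\mu)\ \text{ for every minimizer }\hat X.\tag{4}$$

### 3.2 Standard and smoothed weights

**Theorem 2.** *Assume (2). For every $\varepsilon\in(0,1]$ and $\zeta\in[0,1/2]$, there are $p$ and $Y$ such that, with probability $1-o(1)$, every minimum-norm completion has $\mathrm{err}_\varepsilon(\hat X)=\Omega(\rho(y,\zeta))$. This holds for both the true and the empirical $\zeta$-smoothed weights.*

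*Proof.* Write $\rho=\rho(y,\zeta)$, and note that $\rho\ge x^{2/3}$. Take $g=h\lceil1/(c\rho)\rceil$ for a small constant $c\le1/4$, so that $c\rho/2\le\mu\le c\rho$. Use $\lfloor n/(4qh)\rfloor$ row gadgets and $\lfloor n/(4g)\rfloor$ column gadgets. Let $i_0$ and $j_0$ be a spare row and a spare column.

Spread mass $\mu$ uniformly over each of three sets: $A\times B$, the row-gadget entries, and the column-gadget entries. Spread mass $(1-3\mu)/2$ uniformly over each of $\{i_0\}\times A'$ and $B'\times\{j_0\}$. Then (3) holds.

The weights are $O((\mu+\zeta)/n)$ on $A$, and $\Theta(1/n)$ on $A'$, $B$ and $B'$. We can therefore take $\kappa\kappa'=\Omega(1/(\mu+\zeta))$. By the definition of $\rho$, we have $\mu^3(\mu+\zeta)\le2c^3y^2$. Thus (4) applies when $c$ is small enough. ∎

### 3.3 Arbitrary weights

A weighting that knew this distribution could try to disable the gadgets by making $A'$ and $B'$ light. We prevent this by arranging the possible roles in a cycle.

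**Theorem 3.** *Assume (2) and fix $\varepsilon\in(0,1]$. There is a distribution $p$ with uniform marginals such that, for every choice of positive weights $w$, some target $Y$ has the following property. With probability $1-o(1)$, every minimum-norm completion satisfies*

$$\mathrm{err}_\varepsilon(\hat X)=\Omega\big(\min\{1,y^{2/3}\}\big).$$

*This holds simultaneously for all weights that lie entrywise between $w/2$ and $2w$.*

The weights $w$ may depend on all of $p$. The last sentence also covers the empirical marginals, with any linear or geometric smoothing.

*Proof.* Let $\rho=\min\{1,y^{2/3}\}$ and $g=2qh\lceil1/(c\rho)\rceil$, with $c$ a small constant.

*The distribution.* Form row classes $\mathcal R_k$ and column classes $\mathcal C_k$, for $k\in\mathbb Z_4$. Each class consists of $N=\lfloor n/(8g)\rfloor$ *large cells* of size $2g$, and each large cell is divided into *small cells* of size $4qh$. Index the cells in the same way in all eight classes.

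Each row of $\mathcal R_k$ has mass $1/n$. It spreads one third of this uniformly over each of:

- the whole class $\mathcal C_k$;
- the corresponding small cell of $\mathcal C_{k+1}$;
- the corresponding large cell of $\mathcal C_{k+2}$.

Match the leftover rows and columns in pairs of mass $1/n$. All marginals are then uniform.

*Choosing the roles.* For a large-cell index $z$, let $\phi_k(z)$ be the $g$-th smallest row weight in that cell of $\mathcal R_k$. Let $\psi_k(z)$ be the $h$-th smallest column weight in that cell of $\mathcal C_k$. Define

$$\kappa_k(z)=\frac{\psi_{k+1}(z)}{\phi_k(z)},\qquad\kappa'_k(z)=\frac{\phi_{k+2}(z)}{\psi_k(z)}.$$

Then $\prod_k\kappa_k(z)\kappa'_k(z)=1$. Hence some $k$ has $\kappa_k(z)\kappa_k'(z)\ge1$ for at least $N/4$ indices $z$. Sort these indices by $\kappa_k(z)$, and split them into an upper and a lower half. Let $\kappa$ be the smallest value in the upper half. Every index in the lower half has $\kappa_k'(z)\ge1/\kappa$, so we set $\kappa'=1/\kappa$.

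*Placing the gadgets.* For each lower index, form a column gadget from the $h$ lightest columns of that cell of $\mathcal C_k$ and the $g$ heaviest rows of that cell of $\mathcal R_{k+2}$.

For each upper index $z$, at least half the rows of that cell of $\mathcal R_k$ have weight at most $\phi_k(z)$. So at least a third of its small cells contain $qh$ such rows. Each corresponding small cell of $\mathcal C_{k+1}$ has at least $4qh-h\ge qh$ columns of weight at least $\psi_{k+1}(z)$. Form one row gadget in each such pair of small cells.

These gadgets satisfy the weight conditions of Lemma 2, and (3) holds. Condition 2 holds because $\mathcal R_{k+2}\times\mathcal C_{k+1}$ has probability zero, and the support meets $A\times A'$ and $B'\times B$ only inside gadgets.

Changing the weights by factors of two leaves $\kappa\kappa'\ge1/16$. Since $\mu=\Theta(c\rho)$, implication (4) applies for small $c$. ∎

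Taking $\varepsilon=\sqrt x$ in Theorems 2 and 3 gives lower bounds for $\mathcal L_1$, and taking $\varepsilon=1$ gives lower bounds for $\mathcal L_2$. Together with Theorem 1, they give the following worst-case rates in the range (2).

| Weights | Guarantee of [1], either loss | $\mathcal L_1$ | $\mathcal L_2$ |
|---|---|---|---|
| Standard | $(x\log n)^{1/3}$ | $\Theta(x^{1/2})$ | $\Theta(x^{1/2})$ |
| Smoothed, $\zeta=1/2$ | $(x\log n)^{1/2}$ | $\Theta(x^{1/2})$ | $\Theta(x^{2/3})$ |
| Best positive weights for $p$ | $(x\log n)^{1/2}$ | $\Theta(x^{1/2})$ | $\Theta(x^{2/3})$ |

## 4 When to Smooth

Smoothing improves the worst-case squared loss, but it does not improve every instance. The examples in this section use the true marginals.

### 4.1 Smoothing can hurt

**Example 1.** Take the construction of Theorem 2 with $\varepsilon=1$ and $\zeta=1/2$, so that $\mu=\Theta(x^{2/3})$. Move all the padding mass $1-3\mu$ to the entry $(i_0,j_0)$. The smoothed gadget weights are still $\Theta(1/n)$. By (4), every smoothed minimizer has $\mathcal L_2=\Omega(x^{2/3})$ with probability $1-o(1)$.

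Without smoothing, the isolated entry has no effect on the rest of the problem. On the gadget rows and columns, $\hat X$ is a minimum-norm completion for the conditional distribution, with its own standard weights. All nonzero marginals of that distribution are at least $1/n$, so Theorem 1 applies with $\zeta=1$. Except with probability $e^{-\Omega(\mu s)}$, this part receives at least $\mu s$ samples and $(i_0,j_0)$ is observed. Hence

$$\mathbf E\,\mathcal L_2(\hat X)=O\big(\mu\,(x/\mu)^{2/3}\big)=O(x^{8/9}).$$

Here smoothing multiplies the error by $\Omega(x^{-2/9})$.

### 4.2 Noise restores the cube root

Theorem 1 needs exact observations. We adapt Example 1 of [1] to show that, with i.i.d. noise, the standard weighting suffers the cube root even at rank one and with the best penalty.

**Example 2.** Let $125n\le s\le n^2$ and $Y=e_1e_1^T$, and add an independent random sign to each observation. Let $\hat X$ minimize the mean squared training error plus $\lambda\|X\|_w$.

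Put $k=\lfloor(s/n)^{2/3}/25\rfloor$. Give probability $1/s$ to each entry of a $k\times\lfloor n/2\rfloor$ block that avoids the first two rows and columns. Its mass is $\mu=\Theta((n/s)^{1/3})$, and $\mu\sqrt k\le1/250$. Set $p_{11}=\mu$ and $p_{12}=p_{21}=1/2-\mu$.

Up to a constant, the objective is $\sum\hat p_{ij}(X_{ij}-\bar Y_{ij})^2+\lambda\|X\|_w$. Here $\bar Y$ holds the observed averages and is zero elsewhere. By (1), a minimizer is separately optimal on the $2\times2$ corner and on the other block.

With probability $1-o(1)$, the corner has $\sum\hat p_{ij}\bar Y_{ij}^2\le2\mu$, and at least $\mu s/3$ entries of the other block are observed exactly once. There are then two cases.

- If $\lambda\ge8\mu$, comparison with zero on the corner gives $\lambda|\hat X_{11}|/2\le2\mu$. So $|\hat X_{11}|\le1/2$.
- If $\lambda<8\mu$, compare with $\bar Y$ on the other block, where its norm is at most $\mu\sqrt k$. This gives $\sum\hat p_{ij}(\hat X_{ij}-\bar Y_{ij})^2\le8\mu/250$. So at most $\mu s/6$ of the singly observed entries have $|\hat X_{ij}|<1/2$.

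Thus $\mathrm{err}_{1/2}(\hat X)\ge\mu/6$ for all $\lambda\ge0$ simultaneously.

### 4.3 A correction for unbounded losses

Theorem 1 of [1] states that, for a product distribution and any Lipschitz loss, empirical risk minimization over the unsmoothed ball has excess error $O(\sqrt{x\log n})$. For unbounded losses and arbitrary targets this is false. The proof bounds $\ell(X^*_{ij},Y_{ij})$ by a multiple of $|X^*_{ij}|$, which need not be possible.

**Example 3.** Let $100\le s\le n^2/4$, $\mu=s^{-1/2}$ and $b=(n-1)/\mu$. Let $p$ be the product of two copies of $(1-\mu,1/b,\dots,1/b)$. Put $Y_{11}=1$, put $Y_{ij}=b$ for $i,j\ge2$, and set the other entries to zero. Use the absolute loss and the ball $\|X\|_w\le1$.

Let $N$ be the matrix of sample counts on $\{i,j\ge2\}$. It is nonzero with probability at least $1-1/e$. In that case

$$\Gamma=b\|N\|_{\rm sp}/s\ge(n-1)/\sqrt s>1/(1-\mu).$$

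Write $t=(1-\mu)|X_{11}|$. The block $\{i,j\ge2\}$ of $X$ has weighted norm at most $1-t$. So $X$ improves on the empirical loss of the zero matrix by at most $t/(1-\mu)+(1-t)\Gamma$. The top singular pair of $N$, scaled by $b$, attains $\Gamma$. Every empirical risk minimizer therefore has $X_{11}=0$.

Such a matrix improves the population loss by at most $b^{-2}\sum_{i,j\ge2}X_{ij}\le\mu$, whereas $e_1e_1^T$ improves it by $(1-\mu)^2$. The expected excess error exceeds $0.4$ throughout this range of $s$.

## 5 Discussion

For bounded low-rank matrices observed exactly, the minimum-norm completion needs no smoothing to reach the square-root rate. In squared loss, smoothing raises the exponent from $1/2$ to $2/3$, and no weights chosen from the sampling distribution raise it further. True and empirical marginals have the same worst-case rates here.

Theorems 2 and 3 do not cover ranks below four or sample sizes outside (2). They also leave open weights that depend on the sample by more than a constant factor. Adapting the weights to the observed values is a natural next step, as in the max-norm and the local max-norms of [9].

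## A Proofs for the Upper Bound

In this appendix, $C$ denotes an absolute constant that may change between occurrences.

### A.1 A bound for a single block

For any fixed set $F$ of entries, the binomial moment generating function gives

$$\mathbf E\,e^{s(p(F)-2\hat p(F))/2}\le1,\qquad\mathbf E\,e^{s(\hat p(F)-2p(F))/2}\le1.\tag{5}$$

Let $\Delta_0\ge0$ be the largest value of $p(F)-2\hat p(F)$ or $\hat p(F)-2p(F)$ over all rectangles $F=I\times J$. There are at most $4^n$ rectangles, so (5) and Jensen's inequality give $\mathbf E\Delta_0\le Cn/s$.

**Lemma 3.** *Fix $\gamma\ge1$ and $\varepsilon\in(0,1]$. There is a function $\Delta\ge0$ of the sample, with $\mathbf E\Delta\le Cn/s$, for which the following holds. Let $X$ agree with $Y$ on the sample, and let $X_{ij}=\langle u_i,v_j\rangle$ on a rectangle $I\times J$, with $\max_I|u_i|\max_J|v_j|\le\gamma$. Then for every $\tau\ge0$,*

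$$p\{(i,j)\in I\times J:|X_{ij}-Y_{ij}|\ge\varepsilon\}\le C\Big(p(I\times J)e^{-\tau}+\tau\,\frac{\gamma^2(|I|+|J|)}{\varepsilon^2s}+\Delta\Big).$$

*Proof.* Consider all rectangles, all integers $T\ge1$, and all matrices

$$Z=\frac{2\gamma}T\sum_{t=1}^T\xi_t\eta_t^T,\qquad\xi_t\in\{\pm1\}^I,\quad\eta_t\in\{\pm1\}^J.$$

Give each such description the weight $\pi_Z=4^{-n}2^{-T(1+|I|+|J|)}$. These weights sum to at most one. Let $F_Z$ be the set of entries of $I\times J$ where $|Z-Y|\ge\varepsilon/2$, and define

$$\Delta_1=\sup_Z\Big[p(F_Z)-2\hat p(F_Z)-\frac2s\log\frac1{\pi_Z}\Big]_+.$$

By (5), $\mathbf Ee^{s\Delta_1/2}\le2$, so $\mathbf E\Delta_1\le2/s$. Put $\Delta=\Delta_0+\Delta_1+n/s$.

The claim is trivial for $\tau<1$, so assume $\tau\ge1$. By Grothendieck's inequality [7], the restriction of $X/(2\gamma)$ to $I\times J$ is a convex combination of rank-one sign matrices. Form $Z$ from $T=\lceil32\tau\gamma^2/\varepsilon^2\rceil$ independent draws from this combination. By Hoeffding's inequality, each entry has $|Z-X|\ge\varepsilon/2$ with probability at most $2e^{-\tau}$.

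The probability to be bounded is therefore at most $\mathbf E_Zp(F_Z)+2e^{-\tau}p(I\times J)$. Since $X=Y$ on the sample,

$$\mathbf E_Z\hat p(F_Z)\le2e^{-\tau}\hat p(I\times J)\le2e^{-\tau}\big(2p(I\times J)+\Delta_0\big).$$

The definition of $\Delta_1$ now gives the claim. ∎

### A.2 Proof of Theorem 1

Fix an integer $L\ge0$, to be chosen below, and an optimal factorization of a minimizer. The *level* $k(i)$ of a row is the least $k\in\{0,\dots,L\}$ with $|u_i|^2\le2^k\sqrt r$. If there is no such $k$, or if the row has weight zero, its level is $L+1$. Define column levels in the same way.

Let $n_k$ and $n'_l$ count the rows of level $k$ and the columns of level $l$. Let $m_{kl}$ be the probability of their block, and write $k\vee l=\max\{k,l\}$.

Lemma 1 gives $\sum_iw_i^r4^{k(i)}\le5$. For either choice of marginals, a set of rows has probability at most four times its weight, plus $\Delta_0$. The same statements hold for columns, so

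$$\sum_{k,l\le L+1}4^{k\vee l}m_{kl}\le K:=40+11\cdot4^L\Delta_0.\tag{6}$$

In particular, the entries that involve level $L+1$ have probability at most $4^{-L}K$.

Lemma 1 also gives $\sum|u_i|^4\le rn/\zeta$, summed over the rows of positive weight. These rows satisfy $2^{k(i)}\le1+2|u_i|^2/\sqrt r$. By Cauchy–Schwarz and the trivial bound $n2^L$,

$$\sum_{k\le L}2^kn_k\le3n\min\{2^L,\zeta^{-1/2}\},\tag{7}$$

and likewise for columns.

Apply Lemma 3 to each block with $k,l\le L$, taking $\gamma^2=r2^{k+l}$. Write $\theta_{kl}=r2^{k+l}(n_k+n_l')/s$. For all choices of $\tau_{kl}\ge0$,

$$\mathrm{err}_\varepsilon(\hat X)\le4^{-L}K+C\sum_{k,l\le L}\Big(m_{kl}e^{-\tau_{kl}}+\frac{\tau_{kl}\theta_{kl}}{\varepsilon^2}\Big)+R_\varepsilon,\tag{8}$$

where $\mathbf ER_\varepsilon\le C(L+1)^2n/s$. Neither $K$ nor $R_\varepsilon$ depends on the minimizer.

*The bounds on $\mathrm{err}_\varepsilon$ and $\mathcal L_2$.* Put $\rho=\rho(y,\zeta)$. We may assume $\rho<1$. Choose $L$ with $\rho/4<4^{-L}\le\rho$, and take $\tau_{kl}=(L-(k\vee l))\log4$.

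By (6), the terms $m_{kl}e^{-\tau_{kl}}$ sum to at most $4^{-L}K$. For the terms $\tau_{kl}\theta_{kl}/\varepsilon^2$, use (7) and $\sum_{l\le L}(L-l)2^l\le2^{L+1}$. Also $(L+1)^2n/s\le Cy2^L$. Hence

$$\mathbf E\sup_{\hat X}\mathrm{err}_\varepsilon(\hat X)\le C\Big(\rho+y\min\{\rho^{-1},(\rho\zeta)^{-1/2}\}\Big)\le C\rho.$$

The last step holds because either $\rho^2=y$ or $\rho^3\zeta=y^2$. Since $\rho(x/\varepsilon^2,\zeta)\le\varepsilon^{-4/3}\rho(x,\zeta)$, integrating against $2\varepsilon\,d\varepsilon$ gives the bound on $\mathcal L_2$.

*The bound on $\mathcal L_1$.* Now choose $L$ with $\sqrt x/4<4^{-L}\le\sqrt x$, so that $\mathbf EK\le C$. For a block with $m_{kl}>0$, put $\varepsilon_{kl}=\sqrt{\theta_{kl}/m_{kl}}$ and $\tau_{kl}=2\max\{0,\log(\varepsilon/\varepsilon_{kl})\}$. For the other blocks take $\tau_{kl}=0$.

The block's term in (8) integrates over $\varepsilon>0$ to $4\sqrt{m_{kl}\theta_{kl}}$. Since $2^{k+l}=4^{k\vee l}2^{-|k-l|}$, Cauchy–Schwarz and (6) give

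$$\sum_{k,l\le L}\sqrt{m_{kl}\theta_{kl}}\le\Big(\frac{rK}s\sum_{k,l\le L}2^{-|k-l|}(n_k+n'_l)\Big)^{1/2}\le\sqrt{6Kx}.$$

Integrating (8) over $(0,1]$ and taking expectations,

$$\mathbf E\sup_{\hat X}\mathcal L_1(\hat X)\le C\big(\sqrt x+(L+1)^2x\big)\le C\sqrt x.\qquad∎$$

## B Sampling Estimates for the Lower Bounds

Assume (2), (3) and $\mu\ge c_1x^{2/3}$. Each gadget entry has expected count

$$\Omega(\mu/x)=\Omega\big(c_1C_0^{1/3}\log n\big).$$

Choose $C_0$ large in terms of $c_1$. By Chernoff's inequality and a union bound, with probability $1-o(1)$ every gadget entry, gadget row and gadget column has a count within a factor of two of its mean. This gives condition 1 and the claim about empirical marginals. Condition 2 holds by construction.

For a row gadget $I$ and a column $j\in B$, the probability of at least $q$ draws in $I\times\{j\}$ is at most

$$\big(s\,p(I\times\{j\})\big)^q=O\big((rs/n^2)^q\big)=O(n^{-\delta q}).$$

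There are at most $n^2$ such pairs, and $\delta q>2$. So condition 3 holds with probability $1-o(1)$.

Finally, the number of draws in $\{i\}\times B$, for $i\in A$, has mean $O(\mu s/n)$. Moreover $\mu s/n\ge\mu/x$, which is at least a large multiple of $\log n$. Chernoff's inequality and a union bound give condition 4 with $a=O(\mu s/n)$. The constant in this bound does not depend on $c_1$. We may therefore fix $c_0$ in (4) first, then the small constant $c$ in each construction, and $C_0$ last. ∎
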